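# NEAR-OPTIMALITY OF THE INTRINSIC RECURSIVE FILTER FOR THE SHAPE OF SPD MATRICES UNDER GENERALIZED NORMAL NOISE OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

**Keywords.** Intrinsic recursive filter; Symmetric positive definite matrices; Generalized normal distribution; Bayes risk; Lyapunov exponents

In this paper, we ask how much accuracy the intrinsic recursive filter (IRF) of Cheng and Vemuri loses by keeping only a mode and a window of two frames. We work in their model on $n\times n$ SPD matrices, $n\ge2$, with generalized normal state and observation noises of parameters $\omega^2$ and $\varphi^2$. We measure the steady-state root mean squared error of the shape, that is, of the matrix rescaled to determinant one. For all $\omega,\varphi>0$, the correctly tuned IRF and the Bayes optimal filter both have error $\sqrt{n-1}\,(\omega^{-2}+\varphi^{-2})^{-1/2}$, up to an additive constant depending only on $n$. The IRF's estimate of the preceding state has error of order $\min(\varphi,1)$, uniformly in both noises. When the noises grow in a fixed ratio, a window of two frames is therefore asymptotically optimal, and we show that a window of one frame is not. Finally, for fixed $\omega$ and $\varphi\to\infty$, we find the exact amount of mistuning at which the error changes from bounded to order $\varphi^2$.

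## 1. Introduction

The space $P_n$ of symmetric positive definite (SPD) matrices is the state space of tracking problems in which the target is described by a covariance matrix. With the $GL$-invariant metric, it is the product of a line, which records the determinant, and the non-positively curved space $SP_n=\{X\in P_n:\det X=1\}$, which records the *shape*.

Recursive filters on $P_n$ have been built in several ways. Tyagi and Davis [18] filter in a tangent space. Uhlig [19] and Windle and Carvalho [20] obtain exact filters for matched Wishart and matrix beta noises. Cheng and Vemuri [4] use generalized normal noise and the moving window approximation of [5]. Their intrinsic recursive filter (IRF) computes one weighted Karcher mean of three matrices per frame and carries no covariance. They point out that it is not optimal, and they observe experimentally that it withstands large noise. They also prove that the variance of noise with parameter $\sigma^2$ grows like $\sigma^4$. These observations raise a question: *how far from optimal is the IRF, especially when the noise is large?*

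The general error bounds for means and recursive means in non-positive curvature [3, 7, 12, 16] concern a fixed target and grow with the variance of the noise. Mode-based filters in Euclidean space have a stability theory [11]. The closest work to ours in spirit is that of Pennec [14], who showed that negative curvature accelerates the convergence of the sample mean and related this to stickiness. For a moving target there is an opposing effect, because curvature also makes a random walk escape at linear speed. To our knowledge, neither the error of the IRF nor the Bayes risk of its model has been determined.

In this paper, we determine both for the shape, in the steady state and up to a constant depending only on $n$, and find that they agree when the filter uses the true noise parameters. Up to that constant, the IRF does as well as an estimator that is told every earlier state. We also show that the second frame of the window is needed for this, and we find the sharp tolerance of the filter to mistuning under large observation noise.

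Section 2 presents the geometry, the noise and the filter. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the appendices.

## 2. The Dynamic Model and the IRF on $SP_n$

Throughout, $n\ge2$. The letters $c,C$ denote positive constants depending only on $n$, and $C_p$ may also depend on $p$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity.

### 2.1. Riemannian Geometry on $SP_n$

The manifold $SP_n$ has dimension $N=n(n+1)/2-1$. The maps $z\mapsto gzg^\top$ with $|\det g|=1$ are isometries, and "invariant" refers to them. We identify vectors with diagonal matrices. Let $a(x,y)$ be the vector of logarithms of the eigenvalues of $x^{-1}y$, in decreasing order. It lies in the cone $\mathfrak a^+$ of decreasing vectors with sum zero, and the distance is $d(x,y)=|a(x,y)|$. The geodesic from $x$ to $y$ is written $x\#_ty$, $0\le t\le1$. Put

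$$\delta=\Big(\tfrac{n-1}2,\tfrac{n-3}2,\dots,\tfrac{1-n}2\Big),\qquad D=\langle\delta,a\rangle=\tfrac12\sum_{i<j}(a_i-a_j),\qquad s_j=a_1+\dots+a_j .$$

Then $D$ is symmetric in its two arguments and $d/2\le D\le|\delta|\,d$. We use the following standard facts [2, 16, 17].

**(G1)** The function $d^2(\cdot,y)/2$ has gradient $-\mathrm{Log}_zy$ at $z$ and is 1-strongly geodesically convex. The map $y\mapsto\mathrm{Log}_zy$ is 1-Lipschitz. Also $d(x\#_ty,x'\#_ty')\le(1-t)d(x,x')+t\,d(y,y')$.

**(G2)** The vector $a(x,y)$ is 1-Lipschitz in each argument, and $s_j(x,z)\le s_j(x,y)+s_j(y,z)$.

**(G3)** In polar coordinates $z=Ue^aU^\top$, the volume is proportional to $\prod_{i<j}\sinh\frac{a_i-a_j}2\,da\,dU$, where $dU$ is Haar measure on $O(n)$. This density is at most $e^{\langle\delta,a\rangle}$.

By (G3), the Laplacian of $d^2(x,\cdot)/2$ is $n-1+\sum_{i<j}t_{ij}\coth t_{ij}$, where $t_{ij}=(a_i-a_j)/2$. Since $1\le t\coth t\le1+t$, for even $p\ge 2$ we get

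$$\Delta d^2\ge2N,\qquad \Delta d^p\le p\,d^{p-2}(N+p-2+D). \tag{2.1}$$

Let $M_j$ denote the $j$-th leading principal minor, and define the vector $H(z)$ by $H_1+\dots+H_j=\log M_j(z)$. Lower triangular matrices $T$ of determinant one act transitively, and $H(TzT^\top)=H(TT^\top)+H(z)$. If a symmetric $V$ is split into blocks with $V_{11}$ of size $j\times j$, then

$$\log M_j(e^V)=\operatorname{tr}V_{11}+\tfrac12|V_{12}|^2+O(|V|^3). \tag{2.2}$$

Hence $H$ is 1-Lipschitz, and $\log M_j$ is geodesically convex with Laplacian $j(n-j)/2=\delta_1+\dots+\delta_j$.

For $U\in O(n)$, define the Busemann function $b_U(z)=\langle\delta,H(U^\top z^{-1}U)\rangle$. If $y=Ue^AU^\top$, then

$$d(z,y)=d(U^\top z^{-1}U,e^{-A})\ge|H(U^\top z^{-1}U)+A|.$$

Squaring gives, for every $\sigma>0$,

$$\frac{d^2(z,y)-d^2(I,y)}{2\sigma^2}\ \ge\ b_U(z)-|A/\sigma^2-\delta|\,d(I,z). \tag{2.3}$$

We also need Harish-Chandra's estimate for the basic spherical function [10, Proposition 7.15]. In our notation it says that, for Haar distributed $U$,

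$$E\,e^{-b_U(z)/2}\le C(1+d(I,z))^Ce^{-D(I,z)/2}. \tag{2.4}$$

### 2.2. The Generalized Normal Distribution

Let $\mathcal N(x,\sigma^2)$ be the law on $SP_n$ with density proportional to $\exp(-d^2(x,\cdot)/2\sigma^2)$. Its normalizing factor does not depend on $x$ [4, 15]. The next three lemmas are proved in Appendix A.

**Lemma 2.1.** *Let $X\sim\mathcal N(x,\sigma^2)$ and $z\in SP_n$.*

*(a) If $f=d^p(z,\cdot)$ with $p$ even, or $f=\log M_j$, then $Ef(X)-f(x)\le\sigma^2E\Delta f(X)$.*

*(b) $\|d(x,X)\|_p\le C_p(\sigma+\sigma^2)$, and $Ed^2(z,X)\ge d^2(z,x)+N\sigma^2$.*

*(c) If $\sigma\ge1$, then $a(x,X)=\sigma^2\delta+\sigma G$, where*
$$Ee^{|G|^2/4}\le C,\qquad |EG|+\big|E|G|^2-(n-1)\big|\le Ce^{-c\sigma^2}.$$

*(d) If $\sigma\ge1$, then*
$$E\,\frac{d^2(z,X)-d^2(x,X)}{2\sigma^2}\ge\Big(1-\frac C\sigma\Big)D(x,z)-C\log(2+d(x,z)).$$

The second lemma says that a random step continues the preceding step almost as if both lay in one flat. It is a form of the near-additivity of singular value logarithms used in the theory of random matrix products [1].

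**Lemma 2.2.** *Fix $x,x'\in SP_n$ and let $y\sim\mathcal N(x',\sigma^2)$. Put $A=a(x,x')$ and $B=a(x',y)$. There is a random $\ell\ge0$ with $Ee^{c\ell}\le C$ such that, for $0\le t\le 1$,*
$$|a(x,y)-A-B|\le\ell,\qquad \Big|\,d(x\#_ty,x')-|(1-t)A-tB|\,\Big|\le\ell .$$
*If $A$ has distinct entries, $\ell$ is an invariant function of $(x,x',y)$.*

The third lemma is a quantitative, random version of the properness of sums of Busemann functions for stable configurations at infinity [9].

**Lemma 2.3.** *Fix $U_1\in O(n)$, and let $U_2,U_3$ be independent and Haar distributed. Then*
$$\Lambda=1+\sup_z\Big[\tfrac12D(I,z)-\sum_{i=1}^3b_{U_i}(z)\Big]$$
*satisfies $\Lambda\ge1$ and $Ee^{\Lambda/2}\le C$.*

### 2.3. The Dynamic Model and the Filter

In [4], the state $X_k\in P_n$ is generalized normal about $gX_{k-1}g^\top$, and the observation $Y_k$ is generalized normal about $hX_kh^\top$, for known $g,h\in GL(n)$. Acting by $g^{-k}$ on $X_k$ and by $(hg^k)^{-1}$ on $Y_k$ reduces the model and the filter to $g=h=I$ without changing any error.

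The isometry $X\mapsto(n^{-1/2}\log\det X,\ (\det X)^{-1/n}X)$ then splits the model into a scalar Gaussian model and an independent model on $SP_n$. It also splits the energy that the IRF minimizes. We may therefore study the hidden Markov model

$$X_k\sim\mathcal N(X_{k-1},\omega^2),\qquad Y_k\sim\mathcal N(X_k,\varphi^2),\qquad k\ge1,$$

on $SP_n$, with $X_0$ fixed.

Let $\gamma$ be the value that the filter assumes for $\omega^2$. The filter is *correctly tuned* if $\gamma=\omega^2$. Only the ratio of the two assumed parameters affects the filter, so this covers every mistuning of them. At frame $k+1$, the IRF computes

$$(Z_k,\hat X_{k+1})=\operatorname*{argmin}_{z,z'}\ \frac{d^2(Z_{k-1},z)+d^2(z,z')}{\gamma}+\frac{d^2(z,Y_k)+d^2(z',Y_{k+1})}{\varphi^2},$$

starting from a fixed $Z_0$. This is Eq. 3.4 of [4], where we take the state preceding the window to be frozen at its latest estimate. Eliminating $z'$ as in [4] gives $\hat X_{k+1}=Z_k\#_{\gamma/(\gamma+\varphi^2)}Y_{k+1}$, where $Z_k$ minimizes

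$$J_k(z)=\frac{d^2(z,Z_{k-1})}{2\gamma}+\frac{d^2(z,Y_k)}{2\varphi^2}+\frac{d^2(z,Y_{k+1})}{2(\varphi^2+\gamma)}. \tag{2.5}$$

Thus $\hat X_k$ is the real-time estimate of $X_k$, and $Z_k$ is its revision one frame later.

## 3. The Tracking Error of the IRF

Define

$$\mathcal E=\lim_k\|d(\hat X_k,X_k)\|_2,\qquad \mathcal E_{\rm lag}=\lim_k\|d(Z_k,X_k)\|_2,\qquad \mathcal E_{\rm opt}=\liminf_k\ \inf_{\check X}\|d(\check X,X_k)\|_2,$$

where $\check X$ ranges over all measurable functions of $Y_1,\dots,Y_k$. The first two limits exist and do not depend on $X_0$ or $Z_0$ (Appendix B). Put

$$\alpha=\frac{\omega^2}{\omega^2+\varphi^2},\qquad \tau=(\omega^{-2}+\varphi^{-2})^{-1/2}.$$

### 3.1. The Error after One Frame

The following theorem is proved in Appendix C.

**Theorem 3.1.** *For the correctly tuned IRF on $SP_n$ and all $\omega,\varphi>0$,*
$$c\min(\varphi,1)\le\mathcal E_{\rm lag}\le C\min(\varphi,1).$$

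At large noise, the state jumps a distance of order $\omega^2$ per frame and each observation misses it by order $\varphi^2$. The revised estimate nevertheless stays at bounded mean distance from the state.

Two mechanisms are responsible. For bounded $\omega$, the weight $\varphi^{-2}$ cancels the growth $\varphi^2\delta$ in Lemma 2.1(c), so each observation pulls on the estimate with a force that does not vanish. Lemma 2.1(a) shows that this pull exceeds the escape speed of the state. For large $\omega$, the three pulls in (2.5) balance near $X_k$, and one update erases an inherited error of size up to a multiple of $\omega^2$.

### 3.2. Comparison with the Optimal Filter

The next three statements are proved in Appendix D.

**Theorem 3.2.** *For the correctly tuned IRF on $SP_n$ and all $\omega,\varphi>0$,*
$$\sqrt{n-1}\,\tau-C\ \le\ \mathcal E_{\rm opt}\ \le\ \mathcal E\ \le\ \sqrt{n-1}\,\tau+C .$$
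*The first inequality holds even for estimators of $X_k$ that are also given $X_0,\dots,X_{k-1}$. In particular, $\mathcal E/\mathcal E_{\rm opt}\to1$ as $\min(\omega,\varphi)\to\infty$, uniformly in $\omega/\varphi$.*

Note that the leading coefficient involves the rank $n-1$ of $SP_n$, where a Euclidean calculation would give the dimension $N$.

**Corollary 3.3.** *In the model of [4] on $P_n$, estimate the shape by the correctly tuned IRF and the log-determinant by the scalar Kalman filter. For all $g,h,\omega,\varphi$, the steady-state root mean squared Riemannian error exceeds the optimal one by at most $C$.*

A window of one frame gives the filter $\tilde X_k=\tilde X_{k-1}\#_\alpha Y_k$. Let $\mathcal E_1=\lim_k\|d(\tilde X_k,X_k)\|_2$.

**Theorem 3.4.** *On $SP_n$, for all $\omega,\varphi>0$,*
$$\Big|\,\mathcal E_1-\tau\sqrt{\tfrac{n-1}{\alpha(2-\alpha)}}\,\Big|\le\frac C\alpha .$$
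*Hence, if $\omega,\varphi\to\infty$ with $\alpha$ fixed, then $\mathcal E_1^2/\mathcal E_{\rm opt}^2\to1/(\alpha(2-\alpha))>1$.*

### 3.3. A Sharp Threshold for the Tuning

For $W\sim\mathcal N(I,\omega^2)$, let

$$\chi_j(\omega)=E\log M_j(W),\qquad \kappa_c(\omega)=\max_{1\le j<n}\frac{\chi_j(\omega)}{\omega^2j(n-j)} .$$

The $\chi_j$ are the partial sums of the Lyapunov exponents of the state [13], although we do not use this fact. The last theorem is proved in Appendix E.

**Theorem 3.5.** *Fix $\omega,\kappa>0$, run the IRF on $SP_n$ with $\gamma=\kappa\omega^2$, and let $\varphi\to\infty$.*

*(a) If $\kappa>\kappa_c(\omega)$, then $\mathcal E$ and $\mathcal E_{\rm lag}$ remain bounded.*

*(b) If $\kappa<\kappa_c(\omega)$, then $\mathcal E/\varphi^2$ and $\mathcal E_{\rm lag}/\varphi^2$ eventually lie between two positive constants depending on $n,\omega,\kappa$.*

*Moreover $0<\kappa_c(\omega)\le\frac12$, with $\kappa_c(\omega)\to\frac14$ as $\omega\to0$ and $\kappa_c(\omega)\to\frac12$ as $\omega\to\infty$.*

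Underestimating $\omega^2$ by a factor smaller than two thus always leaves the error bounded. Below the threshold, the error has the same order as that of a single raw observation.

## 4. An Example

Take $n=3$ and $\varphi^2=200\,\omega^2$, so that $N=5$ and $\alpha=1/201$. The table gives the leading term of the mean squared error as $\omega\to\infty$. The entries are computed from the formulas and are not simulations. The last row uses the steady-state Kalman variance $\frac12(\sqrt{\omega^4+4\omega^2\varphi^2}-\omega^2)$ per coordinate.

| Space | Estimator | Mean squared error |
|---|---|---|
| $SP_3$ | Raw observation | $80000\,\omega^4$ |
| $SP_3$ | Window of one frame | $200.5\,\omega^2$ |
| $SP_3$ | IRF | $1.99\,\omega^2$ |
| $SP_3$ | Bayes optimal filter | $1.99\,\omega^2$ |
| $SP_3$ | IRF, one frame later | bounded |
| $\mathbb R^5$ | Kalman filter, same $\omega,\varphi$ | $68.3\,\omega^2$ |

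The observations on $SP_3$ are much farther from the state than those in $\mathbb R^5$, yet the IRF has a smaller error than the optimal Euclidean filter.

## 5. Discussion and Conclusion

Cheng and Vemuri ask for an intrinsic Kalman filter on $P_n$ and note that filters which discard the posterior may accumulate errors. We have not constructed an exact filter. We have shown that, in their model, an exact filter could improve the steady-state shape error of the correctly tuned IRF by at most a constant depending on $n$. On the determinant, the scalar Kalman filter is already exact.

The results have limits. We have not tracked the dependence of the constants on $n$. When $\tau$ is small, the additive constant dominates, so Theorem 3.2 does not give a ratio close to one. The proofs use the isotropy of the noise, and the case $\kappa=\kappa_c$ is not decided.

## Appendix A. Proof of Lemmas 2.1, 2.2 and 2.3

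All integrations by parts in this paper are justified by the Gaussian decay of the densities, since volume grows at most exponentially.

**Proof of Lemma 2.1.** Integration by parts, as in Stein's identity, gives

$$\sigma^2E\Delta f(X)=-E\langle\nabla f(X),\mathrm{Log}_Xx\rangle .$$

For convex $f$, the right side is at least $Ef(X)-f(x)$. This proves (a).

For $f=d^p(x,\cdot)$, the right side is $pEd^p(x,X)$. By (2.1) and Hölder's inequality, $m=\|d(x,X)\|_p$ satisfies $m^2\le\sigma^2(N+p-2+|\delta|m)$. Also $Ed^2(x,X)\ge N\sigma^2$. Strong convexity gives

$$d^2(z,X)\ge d^2(z,x)-2\langle\mathrm{Log}_xz,\mathrm{Log}_xX\rangle+d^2(x,X),$$

and $E\,\mathrm{Log}_xX=0$ by isotropy. This proves (b).

For (c), let $G_0$ be standard normal on the vectors with sum zero, and let $\pi(A)=\prod_{i<j}(1-e^{A_j-A_i})_+\le1$. Completing the square in (G3) shows that, relative to the law of $G_0$, the vector $G$ has density

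$$\psi=\pi(\sigma^2\delta+\sigma\,\cdot)/m_\sigma,\qquad m_\sigma=E\pi(\sigma^2\delta+\sigma G_0).$$

If $|G_0|\le\sigma/4$, all gaps of $\sigma^2\delta+\sigma G_0$ are at least $\sigma^2/2$. Hence $m_\sigma\ge\max(c,1-Ce^{-c\sigma^2})$. It follows that $\psi\le C$ and $E(\psi(G_0)-1)^2\le m_\sigma^{-1}-1\le Ce^{-c\sigma^2}$. The first bound gives the exponential moment. The second gives the other estimates by the Cauchy–Schwarz inequality.

For (d), take $x=I$ and write $X=Ue^AU^\top$ with $U$ Haar distributed. Jensen's inequality and (2.4) give $Eb_U(z)\ge D(I,z)-C\log(2+d(I,z))$. Now take expectations in (2.3) and use (c). ∎

**Proof of Lemma 2.2.** Take $x'=I$, $x=Ue^{-A}U^\top$ and $y=Ve^BV^\top$, with $V$ Haar distributed. Then $O=U^\top V$ is Haar distributed. Let $\mu=\min_j|M_j(O)|$, and factor $O=LR$ with $L$ unit lower triangular and $R$ upper triangular. Each nonzero entry of $L$ or $R$ is a minor of $O$ divided by a leading principal minor (with $M_0=1$). It therefore has modulus at most $1/\mu$.

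Since $A$ and $B$ are decreasing, the same bound holds for the entries of $e^{A/2}Le^{-A/2}$ and $e^{-B/2}Re^{B/2}$. Any $T$ with such entries and $|\det T|=1$ has singular values in $[(n/\mu)^{1-n},n/\mu]$. Hence $d(I,TT^\top)\le\ell/2$, where $\ell=4n^{3/2}\log(n/\mu)$.

Put $g=UL=VR^{-1}$. The last bound shows that $x,x',y$ lie within $\ell/2$ of $ge^{-A}g^\top$, $gg^\top$, $ge^Bg^\top$ respectively. These three points lie in a flat, and for them both differences in the lemma vanish. The two inequalities follow from (G1) and (G2).

If the eigenvalues are distinct, $U$ and $V$ are determined up to column signs and a common rotation. Hence $\mu$ is invariant.

Finally, realize $O$ as the orthogonal factor in the QR decomposition of a standard Gaussian matrix $F$. Then $|M_j(F)|\le|M_j(O)|\,|F|^j$. The variable $|M_j(F)|$ is distributed as a product of independent chi variables with $1,\dots,j$ degrees of freedom, so $E|M_j(F)|^{-1/2}<\infty$. By the Cauchy–Schwarz inequality, $E\mu^{-1/4}<\infty$. ∎

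**Proof of Lemma 2.3.** Let $\psi(z)$ be the expression in brackets. Since $\psi(I)=0$, we have $\Lambda\ge1$. Multiplying all $U_i$ on the left by one orthogonal matrix does not change $\Lambda$, so we may take all three independent and Haar distributed. The function $\psi$ is $C$-Lipschitz and all unit balls have equal volume. Hence $e^{\Lambda/2}\le C\int e^{\psi(z)/2}dz$. By (2.4) and (G3),

$$Ee^{\Lambda/2}\le C\int_{\mathfrak a^+}(1+|a|)^{C}e^{(\frac14-\frac32+1)\langle\delta,a\rangle}\,da<\infty. \qquad∎$$

## Appendix B. The Stationary Filter

The energy $J_k$ is $\lambda$-strongly convex, where $\lambda=\gamma^{-1}+\varphi^{-2}+(\varphi^2+\gamma)^{-1}$. Let $w_0,w_1,w_2$ be these three summands divided by $\lambda$. At the minimum,

$$-\mathrm{Log}_{Z_k}Z_{k-1}=\frac\gamma{\varphi^2}\mathrm{Log}_{Z_k}Y_k+\frac\gamma{\varphi^2+\gamma}\mathrm{Log}_{Z_k}Y_{k+1}. \tag{B.1}$$

Consequently every geodesically convex $f$ satisfies

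$$f(Z_k)\le w_0f(Z_{k-1})+w_1f(Y_k)+w_2f(Y_{k+1}). \tag{B.2}$$

By (G1), moving $Z_{k-1}$ a distance $t$ changes $\nabla J_k$ by at most $t/\gamma$. It therefore moves $Z_k$ by at most $w_0t$.

We construct a stationary version by backward iteration [6]. Take independent $W_k\sim\mathcal N(I,\omega^2)$ and $W_k'\sim\mathcal N(I,\varphi^2)$ for $k\in\mathbb Z$. Set

$$T_0=X_0^{1/2},\qquad T_k=T_{k-1}W_k^{1/2},\qquad X_k=T_kT_k^\top,\qquad Y_k=T_kW_k'T_k^\top .$$

For $k\ge1$ this is our model. Start the filter at time $-m$ from $X_{-m}$. The runs started at $-m$ and $-m-1$ differ at time $k$ by $O(w_0^{k+m})$ in every $L^p$, so they converge as $m\to\infty$. For the limiting run, invariant functions of the states, observations and estimates are stationary, and all errors have finite moments. Every run started at time $0$ from a fixed point approaches it geometrically. This proves that the limits in Section 3 exist. The same argument applies to $\tilde X_k$, with $1-\alpha$ in place of $w_0$.

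From now on we use the stationary run, and we condition only at positive times. Let $\mathcal F_k$ be generated by the noises up to time $k$. Note that $Z_{k-1}$ is $\mathcal F_k$-measurable. Write

$$r_k=d(Z_k,X_k),\qquad u_k=d(Z_{k-1},X_k),\qquad v_k=d(Z_{k-2},X_k),$$
$$\xi_k=d(X_{k-1},X_k),\qquad\eta_k=d(X_k,Y_k),\qquad Q=E\big[v_k^2D(Z_{k-2},X_k)\big].$$

We drop the time index inside moments. The motion of the state turns $u_k$ into $v_{k+1}$, and the update turns $v_{k+1}$ into $u_{k+1}$. We have $Ev^3\le2Q$ and

$$\big|\,\|r\|_p-\|v\|_p\,\big|\le2\|\xi\|_p. \tag{B.3}$$

**Lemma B.1.** *For every $\gamma$, $\|r\|_p\le2\varphi^2\gamma^{-1}\|\xi\|_p+\|\eta\|_p$. If $\gamma=\omega^2$, then $\|r\|_p\le C_p(\varphi+\varphi^2)$.*

**Proof.** By (B.2),

$$r_k\le w_0(r_{k-1}+\xi_k)+w_1\eta_k+w_2(\xi_{k+1}+\eta_{k+1}).$$

The first claim follows, because $(w_0+w_2)/(1-w_0)\le2\varphi^2/\gamma$. With Lemma 2.1(b), it gives the second claim when $\omega\ge\varphi$.

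Let $\omega\le\varphi$ and let $p$ be even. Apply (B.2) to $d^p(\cdot,X_{k+1})$, and apply Lemma 2.1(a) conditionally on $\mathcal F_k$. This gives

$$Eu^p\le w_0Ev^p+(1-w_0)C_p(\varphi+\varphi^2)^p,\qquad Ev^p\le Eu^p+C_p\omega^2E(v^{p-2}+v^{p-1}).$$

Since $\omega^2/(1-w_0)\le\omega^2+\varphi^2\le2\varphi^2$, we obtain

$$\|v\|_p^p\le C_p\big[(\varphi+\varphi^2)^p+\varphi^2\|v\|_p^{p-2}+\varphi^2\|v\|_p^{p-1}\big].$$

Hence $\|v\|_p\le C_p(\varphi+\varphi^2)$, and (B.3) finishes the proof. ∎

The next lemma measures the gain from one update.

**Lemma B.2.** *Suppose that $\varphi\ge1$, that $\omega,\gamma\le K$, and that $\|r\|_p\le K_p\varphi^2$ for all $p$. Then, with $C'$ depending only on $n$, $K$ and the $K_p$,*

$$Ev^4-Eu^4\ge4\gamma\big[(2-C'/\varphi)Q-C'(1+Q^{5/6})\big].$$

**Proof.** Put $q_j=d^2(\cdot,Y_j)/2\varphi^2$ and $f=q_k+\theta q_{k+1}$, where $\theta=\varphi^2/(\varphi^2+\gamma)\ge1-K/\varphi$. Strong convexity gives $J_k(X_{k+1})\ge J_k(Z_k)+u_{k+1}^2/2\gamma$. Equivalently,

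$$v_{k+1}^2-u_{k+1}^2\ge2\gamma\,[f(Z_k)-f(X_{k+1})].$$

Since $v^4-u^4\ge2u^2(v^2-u^2)$,

$$v_{k+1}^4-u_{k+1}^4\ge4\gamma\,u_{k+1}^2\,[f(Z_k)-f(X_{k+1})]. \tag{B.4}$$

The point $Z_k$ depends on both observations in $f$, so we replace it by earlier estimates. Let $O(1)$ denote a random variable whose $L^p$ norms are all bounded in terms of $n$, $K$ and the $K_p$. Any two states, observations or estimates with indices between $k-2$ and $k+1$ are at distance $\varphi^2O(1)$. By (B.1), consecutive estimates are then at distance $O(1)$. So are consecutive states. For any two of these points,

$$|q_j(z)-q_j(z')|\le d(z,z')\,\frac{d(z,Y_j)+d(z',Y_j)}{2\varphi^2}=d(z,z')\,O(1).$$

Therefore, for $j=k$ and $j=k+1$,

$$u_{k+1}^2[q_j(Z_k)-q_j(X_{k+1})]=v_j^2[q_j(Z_{j-2})-q_j(X_j)]+(1+v_j^2)\,O(1).$$

By Hölder's inequality, the last term has mean absolute value at most $C'(1+Q^{2/3})$. Given $Z_{j-2}$ and $X_j$, the law of $Y_j$ is $\mathcal N(X_j,\varphi^2)$. By Lemma 2.1(d) and $v^2\log(2+v)\le C(1+v^{5/2})$, the first term has mean at least $(1-C/\varphi)Q-C(1+Q^{5/6})$. Insert these bounds in (B.4). ∎

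## Appendix C. Proof of Theorem 3.1

Here $\gamma=\omega^2$. For $\varphi\le1$, the upper bound is Lemma B.1. Steps 1 and 2 treat $\varphi\ge1$.

**Step 1: large $\omega$.** Assume $\omega\ge1$, and move $X_k$ to $I$. Write $X_{k-1},Y_k,Y_{k+1}$ as $U_ie^{A^{(i)}}U_i^\top$, $i=1,2,3$, with $A^{(i)}\in\mathfrak a^+$. Given $X_{k-1}$ and $X_k$, the two observations are independent and isotropic about $X_k$. So Lemma 2.3 applies to $U_1,U_2,U_3$. Let

$$(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(\omega^2,\varphi^2,\omega^2+\varphi^2),\qquad\varepsilon=\sum_i|A^{(i)}/\sigma_i^2-\delta| .$$

Let $\Gamma$ be the sum of the four norms $|G|$ from Lemma 2.1(c) for the state and observation noises at times $k$ and $k+1$. Let $\ell$ come from Lemma 2.2 for $(X_k,X_{k+1},Y_{k+1})$. Exchanging the arguments of $a$ reverses its entries and their signs, and this operation fixes $\delta$. Since every $\sigma_i\ge\tau$, we get

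$$\varepsilon\le\Gamma/\tau+\ell/\tau^2. \tag{C.1}$$

Replacing $Z_{k-1}$ by $X_{k-1}$ changes $J_k$ by an $(r_{k-1}/\omega^2)$-Lipschitz function. Hence (2.3), Lemma 2.3 and $D\ge d/2$ give

$$J_k(z)-J_k(I)\ge\Big(\frac14-\varepsilon-\frac{r_{k-1}}{\omega^2}\Big)d(I,z)-\Lambda .$$

Suppose that $r_k>8\Lambda$, and take $z$ on the geodesic from $I$ to $Z_k$ with $d(I,z)=8\Lambda$. By strong convexity, the slope of $J_k$ between $I$ and $z$ is at most $-\lambda(r_k-8\Lambda)$. Thus

$$\lambda(r_k-8\Lambda)\le\varepsilon+r_{k-1}/\omega^2-\tfrac18 .$$

Now $\lambda^{-1}\le\tau^2\le\omega^2$, and (C.1) gives

$$\tau^2(\varepsilon-\tfrac1{16})_+\le\ell+(\tau\Gamma-\tau^2/16)_+\le\ell+4\Gamma^2.$$

So in all cases

$$r_k\le\rho_k+(r_{k-1}-t)_+,\qquad\rho_k=8\Lambda+\ell+4\Gamma^2,\quad t=\omega^2/16. \tag{C.2}$$

By Lemmas 2.1–2.3, there are $\theta,B>0$, depending only on $n$, with $Ee^{2\theta\rho_k}\le B^2$. By invariance, $\rho_k$ is a function of $W_k,W_k',W_{k+1},W_{k+1}'$. The $\rho_k$ with even indices are thus independent, and so are those with odd indices. The Cauchy–Schwarz inequality gives $Ee^{\theta S_j}\le B^{j+1}$ for $S_j=\rho_k+\dots+\rho_{k-j}$. Iterating (C.2),

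$$r_k\le\max\Big\{\max_{0\le j<m}(S_j-jt),\ \ r_{k-m}+S_{m-1}-mt\Big\}.$$

Choose $\omega_0=\omega_0(n)\ge1$ with $e^{\theta\omega_0^2/16}\ge2B$, and let $\omega\ge\omega_0$. As $m\to\infty$, the last entry tends to $-\infty$ in probability, because $r$ is stationary. Hence

$$Ee^{\theta r_k}\le\sum_{j\ge0}B^{j+1}e^{-\theta jt}\le2B.$$

**Step 2: $\omega\le\omega_0$.** Lemma 2.1(a) and (2.1) give

$$Ev^4-Eu^4\le4\omega^2\big[Q+(N+2)Ev^2\big].$$

By Lemma B.1, Lemma B.2 applies with constants depending only on $n$. Comparing the two estimates and cancelling $4\omega^2$ gives

$$(1-C/\varphi)\,Q\le C(1+Q^{5/6}).$$

For $\varphi\ge2C$ this bounds $Q$, and (B.3) then bounds $\|r\|_2$. For $\varphi\le2C$ we use Lemma B.1. The upper bound is proved.

**Step 3: the lower bound.** Condition on $\mathcal F_{k-1},Y_k,X_{k+1},Y_{k+1}$. Then $Z_k$ is fixed, and $X_k$ has density proportional to $e^{-\Psi}$, where

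$$\Psi=\frac{d^2(\cdot,X_{k-1})+d^2(\cdot,X_{k+1})}{2\omega^2}+\frac{d^2(\cdot,Y_k)}{2\varphi^2}.$$

For $f=d^2(\cdot,Z_k)/2$, integration by parts and Lemma 2.1(b) give

$$N\le E\Delta f(X_k)=E\langle\nabla f,\nabla\Psi\rangle(X_k)\le C\|r\|_2(1+\omega^{-1}+\varphi^{-1}).$$

Hence $\|r\|_2\ge c\min(1,\omega,\varphi)$.

It remains to treat $\omega\le c_0\min(1,\varphi)$ for a small $c_0=c_0(n)$. By Lemma 2.1(b), (B.1) and Lemma B.1,

$$N\omega^2\le Ev^2-Eu^2\le2\|v\|_2\,\|d(Z_k,Z_{k-1})\|_2\le C\omega^2(1+\varphi^{-1})\|v\|_2 .$$

So $\|v\|_2\ge c\min(1,\varphi)$. Since $\|\xi\|_2\le C\omega$, (B.3) gives the claim when $c_0$ is small enough. ∎

## Appendix D. Proof of Theorem 3.2, Corollary 3.3 and Theorem 3.4

Let

$$\zeta_k=(1-\alpha)\,a(X_{k-1},X_k)-\alpha\,a(X_k,Y_k).$$

We have $1-\alpha=\tau^2/\omega^2$ and $\alpha=\tau^2/\varphi^2$. If $\omega,\varphi\ge1$, the terms in $\delta$ cancel. Then $\zeta_k=\tau^2(G/\omega-G'/\varphi)$, with independent $G,G'$ as in Lemma 2.1(c). This gives $|E\zeta|\le C$ and $E|\zeta|^2=\tau^2(n-1+O(e^{-c\tau^2}))$. Otherwise $\tau<1$, and Lemma 2.1(b) gives $\|\zeta\|_2\le C$. In all cases,

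$$|E\zeta|\le C,\qquad\big|\,\|\zeta\|_2-\sqrt{n-1}\,\tau\,\big|\le C. \tag{D.1}$$

**Proof of Theorem 3.2.** Let $\bar X_k=X_{k-1}\#_\alpha Y_k$. Lemma 2.2 and (D.1) give

$$\|d(\bar X_k,X_k)\|_2\le\sqrt{n-1}\,\tau+C. \tag{D.2}$$

By (G1), $d(\hat X_k,\bar X_k)\le r_{k-1}$. Theorem 3.1 now gives the upper bound.

For the lower bound we use the van Trees method [8] along a flat. Let $\check X$ be measurable with respect to $\mathcal F_{k-1}$ and $Y_k$, and condition on these. After an isometry, $X_{k-1}=I$ and $Y_k=e^A$ with $A$ diagonal. The conditional density of $X_k$ is proportional to $e^{-\Psi}$, where now

$$\Psi=\frac{d^2(\cdot,I)}{2\omega^2}+\frac{d^2(\cdot,e^A)}{2\varphi^2}.$$

For a traceless diagonal $\nu$, the flow $z_t=e^{t\nu/2}ze^{t\nu/2}$ preserves volume, and $H(z_t)=H(z)+t\nu$. Using $d(z_t,e^A)=d(z,e^{A-t\nu})$, its analogue for $I$, and (G1), we find

$$\frac d{dt}\Big|_{t=0}\Psi(z_t)=\langle\nu,S(z)\rangle,\qquad S(z)=\operatorname{diag}\Big[\frac{\log z}{\omega^2}+\frac{\log(e^{-A/2}ze^{-A/2})}{\varphi^2}\Big].$$

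The map $S$ is $\tau^{-2}$-Lipschitz by (G1), and it vanishes at $\bar X_k=e^{\alpha A}$.

The integral $\int\langle\nu,H(z_t)-H(\check X)\rangle e^{-\Psi(z_t)}dz$ does not depend on $t$. Differentiate it at $t=0$ and sum over an orthonormal basis of the $n-1$ directions $\nu$. Conditionally, we obtain

$$n-1=E\langle H(X_k)-H(\check X),S(X_k)\rangle\le\tau^{-2}E\big[d(X_k,\check X)\,d(X_k,\bar X_k)\big].$$

Remove the conditioning, and apply the Cauchy–Schwarz inequality and (D.2):

$$\|d(X_k,\check X)\|_2\ge\frac{(n-1)\tau^2}{\sqrt{n-1}\,\tau+C}\ge\sqrt{n-1}\,\tau-C. \qquad∎$$

**Proof of Corollary 3.3.** The two factors of the model are independent and squared distances add, so the Bayes risks add. The Kalman filter attains the scalar risk, which converges to some $P$. The excess error is therefore

$$\sqrt{P+\mathcal E^2}-\sqrt{P+\mathcal E_{\rm opt}^2}\le\mathcal E-\mathcal E_{\rm opt}\le C. \qquad∎$$

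**Proof of Theorem 3.4.** Apply Lemma 2.2 conditionally, first to $(\tilde X_{k-1},X_{k-1},X_k)$ and then to $(\tilde X_{k-1},X_k,Y_k)$. Up to an error of $L^2$ norm at most $C$, the distance $d(\tilde X_k,X_k)$ equals

$$\big|(1-\alpha)\,a(\tilde X_{k-1},X_{k-1})+\zeta_k\big| .$$

The two summands are independent. By stationarity and (D.1),

$$|\mathcal E_1-F(\mathcal E_1)|\le C,\qquad F(m)=\sqrt{(1-\alpha)^2m^2+(n-1)\tau^2}.$$

The map $F$ is $(1-\alpha)$-Lipschitz, and its fixed point is $\tau\sqrt{(n-1)/(\alpha(2-\alpha))}$. So $\mathcal E_1$ is within $C/\alpha$ of this point. The stated limit follows from Theorem 3.2. ∎

## Appendix E. Proof of Theorem 3.5

Here $C'$ may depend on $n,\omega,\kappa$ and on the number $\epsilon$ below, but not on $\varphi\ge1$. Lemma B.1 bounds every $\|r\|_p/\varphi^2$ independently of $\varphi$. This gives the upper bound in (b) and shows that Lemma B.2 applies. Since $d(\hat X_{k+1},Z_k)\le\gamma\varphi^{-2}d(Z_k,Y_{k+1})$, we also have $|\mathcal E-\mathcal E_{\rm lag}|\le C'$. It therefore suffices to study $\mathcal E_{\rm lag}$.

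**Proof of (a).** We need the exact escape speed of the state. For a unit vector $\nu\in\mathfrak a^+$, put $\beta_t(\nu)=d(e^{-t\nu},W)-t$. By the triangle inequality, $\beta_t$ is non-increasing in $t$ and $|\beta_t|\le d(I,W)$.

Its limit is $\langle\nu,H(W)\rangle$, the classical formula for a Busemann function. To verify this, write $W=Le^{H(W)}L^\top$ with $L$ unit lower triangular. Then $e^{t\nu/2}Le^{-t\nu/2}$ converges to a matrix $L_\infty$ that is block diagonal for the eigenspaces of $\nu$. With $W_\infty=L_\infty e^{H(W)}L_\infty^\top$, we get

$$d(e^{-t\nu},W)=|t\nu+\log W_\infty|+o(1)=t+\operatorname{tr}(\nu\log W_\infty)+o(1).$$

Taking determinants in each block shows that the trace is $\langle\nu,H(W)\rangle$.

By dominated convergence and Dini's theorem, $E\beta_t(\nu)$ converges uniformly in $\nu$ to

$$\sum_{j<n}(\nu_j-\nu_{j+1})\chi_j\le\kappa_c\omega^2\sum_{j<n}(\nu_j-\nu_{j+1})\,j(n-j)=2\kappa_c\omega^2\langle\delta,\nu\rangle .$$

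Any pair $(z,x)$ can be moved to some $(e^{-t\nu},I)$. Expanding $(t+\beta_t)^4$ shows that, for each $\epsilon>0$ and $X\sim\mathcal N(x,\omega^2)$,

$$Ed^4(z,X)-d^4(z,x)\le(8\kappa_c\omega^2+\epsilon)\,d^2(z,x)D(z,x)+C'.$$

Apply this conditionally with $z=Z_{k-1}$ and $x=X_k$. Replacing $X_k$ by $X_{k+1}$ on the right costs at most $C'(1+Q^{2/3})$ in expectation. Hence

$$Ev^4-Eu^4\le(8\kappa_c\omega^2+\epsilon)Q+C'(1+Q^{2/3}).$$

Together with Lemma B.2, this gives

$$\big[8(\kappa-\kappa_c)\omega^2-\epsilon-C'/\varphi\big]\,Q\le C'(1+Q^{5/6}).$$

Take $\epsilon=4(\kappa-\kappa_c)\omega^2$. Then $Q$ is bounded for large $\varphi$, and so is $\|r\|_2$ by (B.3).

**Proof of (b).** Choose $j$ with $\chi_j>\gamma j(n-j)$. Given $\mathcal F_k$, move $Z_{k-1}$ to $I$ and $X_k$ to $e^A$ with $A\in\mathfrak a^+$. Then $X_{k+1}$ is distributed as $e^{A/2}We^{A/2}$. By eigenvalue interlacing,

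$$s_j(I,e^{A/2}We^{A/2})\ge\log M_j(e^{A/2}We^{A/2})=s_j(I,e^A)+\log M_j(W).$$

Stationarity and (G2) therefore give

$$\chi_j\le E\big[s_j(Z_{k-1},X_{k+1})-s_j(Z_k,X_{k+1})\big]\le Es_j(Z_{k-1},Z_k).$$

The sum of the $j$ largest eigenvalues is subadditive, and it is non-negative on traceless symmetric matrices. So (B.1), read at $Z_k=I$, gives

$$s_j(Z_{k-1},Z_k)\le\gamma\varphi^{-2}\big[s_j(Z_k,Y_k)+s_j(Z_k,Y_{k+1})\big].$$

By (G2) and Lemma 2.1(c), each term in brackets has mean at most $\varphi^2j(n-j)/2+C'(1+Er)$. Hence

$$0<\chi_j-\gamma j(n-j)\le C'(1+Er)/\varphi^2,$$

which is the required lower bound.

**The range of $\kappa_c$.** Lemma 2.1(a) for $\log M_j$ gives $\chi_j\le\omega^2j(n-j)/2$. Let $V=\log W$, so that $EV=0$. By convexity, $\log M_j(e^V)\ge\operatorname{tr}V_{11}$, and by (2.2) the inequality is strict on an open set. Hence $\chi_j>0$.

As $\omega\to0$, the matrix $V/\omega$ converges in law to a standard Gaussian on the traceless symmetric matrices. Its moments stay bounded by Lemma 2.1(b). Each off-diagonal entry of the limit has variance $\frac12$, so (2.2) gives $\chi_j/\omega^2\to j(n-j)/4$.

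Finally, write $W=Ue^AU^\top$ with $A\in\mathfrak a^+$. The Cauchy–Binet formula gives $M_j(W)\ge M_j(U)^2e^{A_1+\dots+A_j}$. The proof of Lemma 2.2 shows that $\log|M_j(U)|$ is integrable. By Lemma 2.1(c), $\chi_j\ge\omega^2j(n-j)/2-C$ for $\omega\ge1$. Thus $\kappa_c(\omega)\to\frac12$ as $\omega\to\infty$. ∎
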